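# Representation Power of Deep Fourier Networks

Claude

*Autonomous unpublished manuscript*

### Two blocks realize every continuous function

**Abstract**

An infinitely wide shallow Fourier network realizes an absolutely convergent Fourier integral. We determine the corresponding function space for residual Fourier networks with two or more blocks. On a compact set it consists of all continuous functions, and the infimum of the total amplitude is the supremum norm of the target. The first block can even be fixed in advance: there is an absolutely convergent Fourier series $u$ in $d$ variables such that every continuous periodic function equals $g+\phi\circ u$, where $g$ and $\phi$ are again absolutely convergent Fourier series. This is a Kolmogorov-type theorem with a single superposition in every dimension. Its constant is $O(d\log d)$ and cannot be smaller than $\sqrt d/2$. The function $u$ can have finite Fourier moments of all orders below one, but not of order one. The method also produces Lipschitz Helson hypersurfaces in every dimension.

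*keywords:* residual Fourier networks, infinite width, Wiener algebra, superposition theorems, Helson sets

**Intended audience.** The paper is written for readers in neural network approximation and harmonic analysis. The proofs use only classical theorems of analysis and topology.

## Prologue: What this paper does and does not show

The survey of Davis and Motamed [1] analyzes Fourier networks on the space $S$ of nonzero integrable functions with integrable Fourier transform. This space suits one block, because the inversion formula is itself an infinitely wide block. The same space is then used for deep networks, although their error estimate depends on $\|\hat f\|_{L^1}$ only through a logarithm. This suggests three questions.

1. *Representation:* Which functions do infinitely wide networks with several blocks realize exactly?
2. *Cost:* Which norm takes the place of $\|\hat f\|_{L^1}$?
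3. *Universality:* How much of the network can be chosen before the target is known?

Only one real number passes from a block to the next, so one might expect the space to grow slowly with depth. We show that the second block already gives every continuous function.

- **Chapter 1** defines the networks and discusses earlier work.
- **Chapter 2** proves the representation theorem and its consequences.
- **Chapter 3** establishes three limits on possible improvements.
- **Chapter 4** lists the questions that remain.

Our subject is exact representation. We claim no convergence rate for networks with finitely many neurons, and we do not discuss training.

## Chapter 1: Infinitely wide Fourier networks

This chapter fixes the notation and relates the problem to two classical topics. Functions are real-valued unless stated otherwise.

### 1. Structure of the networks

Let $\mathcal B(\mathbb R^d)$ be the space of real functions
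$$
g(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}\,d\mu(\omega),\qquad \|g\|_A:=|\mu|(\mathbb R^d),
$$
where $\mu$ is a finite complex measure. It is a Banach algebra with $\|g\|_\infty\le\|g\|_A$, and composition with an affine map does not increase the norm.

This space contains the finite sums $\Re\sum_jb_je^{i\omega_j\cdot x}$, whose norm is at most $\sum_j|b_j|$, and the continuous representatives of the functions in $S$. It also contains the Wiener algebra $A(\mathbb T^d)$ of the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, on which $\|g\|_A=\sum_k|\hat g(k)|$.

An *infinitely wide Fourier network with $L$ blocks* realizes $z_L$, where
$$
z_1=g_1,\qquad z_\ell=z_{\ell-1}+g_\ell+\phi_\ell\circ z_{\ell-1},\qquad \ell=2,\dots,L, \tag{1}
$$
with *input branches* $g_\ell\in\mathcal B(\mathbb R^d)$ and *feedback branches* $\phi_\ell\in\mathcal B(\mathbb R)$. When every branch is a sum of $W$ terms, this is the network of width $W$ in [1, 2]. The *total amplitude* is $\sum_\ell\|g_\ell\|_A+\sum_\ell\|\phi_\ell\|_A$.

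For a function $f$ on a compact set $X\subset\mathbb R^d$, let $\|f\|_{(L)}$ be the infimum of the total amplitudes of the networks with $z_L=f$ on $X$. Every output of (1) is continuous, and
$$
\|f\|_{(L)}\ge\|f\|_\infty. \tag{2}
$$

**Reduction to the torus.** After an affine change of variables, $X\subset[0,1]^d\subset\mathbb T^d$. By Tietze's theorem, each $f\in C(X)$ extends to $\mathbb T^d$ with the same supremum norm. We may therefore work on the torus.

To return to $S$, recall that for every compact set and every $\varepsilon>0$ there is a compactly supported $\zeta$ with integrable Fourier transform, equal to one on the set, with $\|\zeta\|_A<1+\varepsilon$ [3, Theorem 2.6.8]. Multiplying by such cutoffs places all branches in $S\cup\{0\}$ without changing the output on $X$.

### 2. Earlier work

**Background and overview.** Sampling the inversion formula gives squared error $\|f\|_A^2/W$ for one block, by the argument used by Barron [4]. For deep networks, Kammonen et al. [2] give an asymptotic estimate in which $\|f\|_A$ is replaced by a multiple of
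$$
\|f\|_\infty\bigl(1+\ln(\|f\|_A/\|f\|_\infty)\bigr);
$$
see [1, Theorem 2]. Davis, Motamed and Runborg [5] go beyond $S$ and obtain spectral convergence for piecewise smooth functions of one variable. These works concern approximation and do not identify the outputs of (1).

**Works on superpositions.** Kolmogorov [6] writes every continuous function on $[0,1]^d$ as $\sum_{j=1}^{2d+1}\phi_j\circ u_j$, with fixed inner functions $u_j$ that are sums of univariate functions. Hedberg [7] and Kahane [8] gave proofs by Baire category, and Kahane observed that the outer functions can have absolutely convergent Fourier series. Sternfeld [9] proved that, for $d\ge2$, fewer than $2d+1$ fixed continuous inner functions never suffice.

A two-block network offers only one inner function. Theorem 1 shows that a single additive term from the Wiener algebra can replace the other $2d$ superpositions, if the remaining inner function is multivariate. For comparison, Olevskii [10] found a continuous function on the circle that no homeomorphic change of variable brings into $A(\mathbb T)$.

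**Works on Helson sets.** A compact set in $\mathbb R^n$ is a *Helson set* if every continuous complex function on it extends to a function with integrable Fourier transform. The best constant in the resulting norm inequality is its *Helson constant*. Kahane [11] found Helson curves in the plane, and McGehee and Woodward [12] constructed Helson manifolds of every dimension in large codimension. Müller [13] constructed a Helson surface in $\mathbb R^3$ and expected that a modification of his method would give hypersurfaces in every $\mathbb R^n$. We know of no published proof of this extension. Theorem 3 provides one, with a constant that is nearly linear in the dimension.

## Chapter 2: Exact representation by two blocks

We first construct a universal first block. We then compute $\|f\|_{(L)}$ and construct Helson hypersurfaces.

### 3. A representation theorem

Let $w:\mathbb Z^d\to[1,\infty)$ satisfy $w(k)=o(|k|)$ as $|k|\to\infty$. Let $A_w(\mathbb T^d)$ be the Banach space of real functions with
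$$
\|u\|_w:=\sum_kw(k)|\hat u(k)|<\infty.
$$
It contains all smooth functions as a dense subspace. For $w(k)=1+|k|/\ln(2+|k|)$, its elements have finite Fourier moments, and are Hölder continuous, of every order below one.

**Theorem 1.** *Let $d\ge1$. There is a dense $G_\delta$ set $\mathcal U\subset A_w(\mathbb T^d)$ with the following property. For every $u\in\mathcal U$, $f\in C(\mathbb T^d)$ and $\theta\in(0,1]$, there are $g\in A(\mathbb T^d)$ and $\phi\in A(\mathbb T)$ such that*
$$
f=g+\phi\circ u, \tag{3}
$$
$$
\|\phi\|_A\le(1+\theta)\|f\|_\infty,\qquad \|g\|_A\le24\,d\log_2(120d/\theta)\,\|f\|_\infty. \tag{4}
$$

With $g_1=u$, $g_2=g-u$ and $\phi_2=\phi$, formula (3) is a two-block network. All its frequencies are integers, and only the amplitudes of the second block depend on $f$.

### 4. Proof of the representation theorem

The proof has four steps.

**Step 1.** Reduce the theorem to separating two compact sets at a cost independent of the sets.

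**Step 2.** Construct a thin system of walls on which the input branch performs the separation.

**Step 3.** Perturb the first block so that one feedback neuron performs the separation between the walls.

**Step 4.** Apply Baire's theorem.

Inner functions that are constant on small cells go back to Kolmogorov, and the use of category follows [7, 8, 11]. Flat pieces at arithmetically independent heights are familiar from the construction of Helson manifolds [12, 13]. Step 2 uses Drury's averaging of Riesz products [14], with the logarithmic cost due to Méla [15]. We apply it jointly to the position and the offset of each piece of wall. This makes the cost independent of the number of pieces.

For points of $\mathbb T$ or $\mathbb T^d$, we write $|\cdot|$ for the distance to zero in the maximum metric.

#### 4.1 Step 1: From separation to representation

Let $Y\subset\mathbb T^d$ be compact. For $0<\delta<1$, put
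$$
\kappa(\delta)=12\,d\log_2(24d/\delta).
$$
Given disjoint compact sets $E_+,E_-\subset Y$, we say that $u\in C(Y)$ *$\delta$-separates* them if there are $g\in A(\mathbb T^d)$ and $M\in\mathbb N$ with
$$
\|g\|_A\le\kappa(\delta),\qquad \pm\bigl(g+\sin(Mu)\bigr)>1-\delta\quad\text{on }E_\pm. \tag{5}
$$

**Lemma 1.** *Suppose that $u$ $\delta$-separates every pair of disjoint compact subsets of $Y$, for every rational $\delta\in(0,1)$. Then, for every $\theta\in(0,1]$, every $f\in C(Y)$ has a representation (3)–(4) on $Y$.*

*Proof.* Choose a rational $\delta\in[\theta/5,\theta/4]$ and write $\kappa=\kappa(\delta)$. Consider the convex symmetric set
$$
\mathcal K=\{g+\phi\circ u:\ g\in A(\mathbb T^d),\ \phi\in A(\mathbb T),\ \|g\|_A\le\kappa,\ \|\phi\|_A\le1\}\subset C(Y).
$$
Let $\mu$ be a finite signed measure on $Y$, and let $\eta>0$. The Hahn decomposition and regularity give disjoint compact sets $E_\pm$, on which $\mu=\pm|\mu|$, that carry all but $\eta$ of the mass of $|\mu|$. The function $h=g+\sin(Mu)$ from (5) lies in $\mathcal K$ and satisfies
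$$
\int h\,d\mu\ge(1-\delta)(\|\mu\|-\eta)-(\kappa+1)\eta.
$$
Hence $\sup_{h\in\mathcal K}\int h\,d\mu\ge(1-\delta)\|\mu\|$. By the Hahn–Banach theorem, the closure of $\mathcal K$ contains the closed ball of radius $1-\delta$.

Thus every $f$ lies within $\delta\|f\|_\infty$ of an element of $(1-\delta)^{-1}\|f\|_\infty\mathcal K$. Apply this repeatedly to the remainder. The resulting series for $g$ and $\phi$ converge in their Wiener algebras and give (3), with
$$
\|\phi\|_A\le(1-\delta)^{-2}\|f\|_\infty,\qquad \|g\|_A\le(1-\delta)^{-2}\kappa\|f\|_\infty.
$$
Since $(1-\delta)^{-2}\le1+\theta\le2$ and $\delta\ge\theta/5$, we obtain (4). ∎

#### 4.2 Step 2: Separation on walls

**Lemma 2.** *Let $E_\pm\subset\mathbb T^d$ be disjoint compact sets, and let $0<\delta<1$. There are $\varrho,\tau\in(0,1)$, centers $c_1,\dots,c_K\in\mathbb T^d$ and offsets $a_1,\dots,a_K\in\mathbb T$ with the following properties. The balls $\{|x-c_k|<\varrho/2\}$ cover $\mathbb T^d$. Moreover, for $n\in\mathbb N$ define the walls*
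$$
Z_n=\bigcup_{k=1}^K\bigcup_{i=1}^d\{x:\ |x-c_k|<\varrho,\ \ |nx_i-a_k|<\tau\}.
$$
*Then for every $n$ there is $G_n\in A(\mathbb T^d)$ with $\|G_n\|_A\le\kappa(\delta)$ and*
$$
\pm G_n\ge-\delta/2\ \text{ on }E_\pm,\qquad \pm G_n\ge2-\delta/2\ \text{ on }E_\pm\cap Z_n. \tag{6}
$$

*Proof.* **Choice of parameters.** Put $\varepsilon=\delta/(12d)$. Choose $\Delta\in(0,1]$ with $2\Delta\le\operatorname{dist}(E_+,E_-)$, and put $\varrho=\varepsilon\Delta/d$. Take any finite set of centers with the covering property. Set $\sigma_k=-1$ if $\operatorname{dist}(c_k,E_-)<\Delta$, and $\sigma_k=1$ otherwise. Then
$$
x\in E_\pm\ \text{ and }\ |x-c_k|<\Delta\quad\Longrightarrow\quad\sigma_k=\pm1. \tag{7}
$$

Let $a_k=3^{-k}$, $\gamma=3^{-K}/4$ and $\tau=\varepsilon\gamma$. For $0<s\le1$, the hat function $H_s(t)=\max(0,1-|t|/s)$ on $\mathbb T$ has nonnegative, summable Fourier coefficients. So does
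$$
B(x,y)=H_\gamma(y)\prod_{i=1}^dH_\Delta(x_i),\qquad (x,y)\in\mathbb T^d\times\mathbb T.
$$
Put $p_k=(c_k,a_k)$. For $e\in\{-1,0,1\}^K$, let $B_e=B(\cdot-\sum_ke_kp_k)$. The numbers $\sum_ke_ka_k$ are distinct multiples of $3^{-K}$ in $(-1/2,1/2)$. The functions $B_e$ therefore have pairwise disjoint supports.

**A Riesz product.** Let $N_\pm(e)$ be the number of entries of $e$ equal to $\pm1$, and let $\sigma^e=\prod_k\sigma_k^{e_k}$. For $z\in\mathbb C$ with $|z|\le1/2$, define the complex-valued function
$$
R_z=\sum_e\sigma^e\,z^{N_+(e)}\,\bar z^{N_-(e)}B_e.
$$
Its Fourier coefficients are
$$
\hat R_z(\xi)=\hat B(\xi)\prod_{k=1}^K\bigl(1+2\sigma_k\Re(z\exp(-i\xi\cdot p_k))\bigr)\ge0.
$$
Since only the term with $e=0$ is nonzero at the origin,
$$
\sum_\xi|\hat R_z(\xi)|=R_z(0)=1. \tag{8}
$$

**Extraction of the linear terms.** Let $m=\lceil2\log_2(2/\varepsilon)\rceil$. Then $m2^{-m}\le\varepsilon$ and $m\le3\log_2(2/\varepsilon)$. For polynomials $P$ of degree at most $m$, Bernstein's inequality gives
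$$
|P'(0)|\le2m\max_{|t|\le1/2}|P(t)|.
$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le2m$ and $\int P\,d\nu=P'(0)$ for these polynomials. Its moments of orders $2,\dots,m$ vanish, and those of higher order have modulus at most $m2^{-m}$. Thus
$$
\int t\,d\nu=1,\qquad \Bigl|\int t^j\,d\nu\Bigr|\le\varepsilon\quad(j\ge2).
$$
Define
$$
\Gamma=\int\frac1{2\pi}\int_0^{2\pi}\exp(-i\vartheta)\,R_{t\exp(i\vartheta)}\,d\vartheta\,d\nu(t)
=\sum_{N_+(e)-N_-(e)=1}\sigma^e\Bigl(\int t^{N_+(e)+N_-(e)}d\nu\Bigr)B_e.
$$
This function is real, and (8) gives $\|\Gamma\|_A\le2m$. Since $0\le B_e\le1$ and the supports are disjoint,
$$
\Bigl|\Gamma(x,y)-\sum_{k=1}^K\sigma_kB(x-c_k,y-a_k)\Bigr|\le\varepsilon\qquad\text{for all }(x,y). \tag{9}
$$

**Conclusion.** Put
$$
G_n(x)=2\sum_{i=1}^d\Gamma(x,nx_i).
$$
Then $\|G_n\|_A\le4dm\le\kappa(\delta)$. If $x\in E_\pm$, then (7) and (9) give $\pm\Gamma(x,nx_i)\ge-\varepsilon$ for every $i$. If also $x\in Z_n$, then for at least one $i$,
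$$
\pm\Gamma(x,nx_i)\ge(1-\varepsilon)(1-\varepsilon/d)^d-\varepsilon\ge1-3\varepsilon.
$$
Hence $\pm G_n\ge-2d\varepsilon$ on $E_\pm$, and $\pm G_n\ge2-6d\varepsilon$ on $E_\pm\cap Z_n$. This proves (6). ∎

On the walls, $G_n$ outweighs any value of the sine. By (6), a function $u$ therefore $\delta$-separates $E_+$ and $E_-$ as soon as, for some $n$ and $M$,
$$
\pm\sin(Mu)>1-\delta/2\qquad\text{on }E_\pm\setminus Z_n. \tag{10}
$$

#### 4.3 Step 3: Separation between the walls

**Lemma 3.** *For disjoint compact sets $E_\pm\subset\mathbb T^d$ and $0<\delta<1$, the functions that $\delta$-separate them form an open dense subset of $A_w(\mathbb T^d)$.*

*Proof.* The strict inequalities in (5) survive uniformly small changes of $u$, so the set is open. To prove density, fix a smooth $u_0$ and take the data of Lemma 2.

**A function with plateaus.** A smooth partition of unity gives $u_0=\sum_kv_k$, where $v_k$ is smooth and compactly supported in $\{|x-c_k|<\varrho\}$. Choose $q\in C^\infty(\mathbb T)$ with $q'(y)=-1$ for $|y|\ge\tau$. For example, let $q'+1$ be a bump of integral $2\pi$ supported in $(-\tau,\tau)$. Define
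$$
Q_k(y)=\bigl(q(y_1-a_k),\dots,q(y_d-a_k)\bigr),\qquad
u_n(x)=\sum_{k=1}^Kv_k\Bigl(x+\frac{Q_k(nx)}n\Bigr).
$$
For large $n$, the $k$-th term vanishes when $|x-c_k|\ge\varrho$.

Suppose instead that $|x-c_k|<\varrho$ and $x\notin Z_n$. Then every coordinate of $x$ lies in $\{t:|nt-a_k|\ge\tau\}$. This set consists of $n$ arcs, on each of which $t+q(nt-a_k)/n$ is constant. So the $k$-th term takes one of at most $n^d$ values. It follows that $u_n$ takes only finitely many values outside $Z_n$.

**Size of the perturbation.** We have $u_n(x)-u_0(x)=F_n(x,nx)/n$, where
$$
F_n(x,y)=\sum_{k=1}^K\int_0^1\nabla v_k\Bigl(x+\frac{sQ_k(y)}n\Bigr)\cdot Q_k(y)\,ds.
$$
Each derivative of $F_n$ is bounded on $\mathbb T^{2d}$ uniformly in $n$. Hence
$$
\sum_{j,l\in\mathbb Z^d}(1+|j|+|l|)\,|\hat F_n(j,l)|\le C,
$$
with $C$ independent of $n$. For every $\eta>0$ there is $C_\eta$ such that $w(k)\le\eta|k|+C_\eta$ for all $k$. Therefore
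$$
\|u_n-u_0\|_w\le\frac1n\sum_{j,l}w(j+nl)|\hat F_n(j,l)|\le C\eta+\frac{CC_\eta}n.
$$
Since $\eta$ is arbitrary, $u_n\to u_0$ in $A_w(\mathbb T^d)$.

**The feedback frequency.** Fix a large $n$. Dirichlet's simultaneous approximation theorem gives arbitrarily large integers $M$ such that
$$
\operatorname{dist}(Mv,2\pi\mathbb Z)<\delta/2
$$
for each of the finitely many values $v$ of $u_n$ outside $Z_n$. Choose a smooth function $r$, independent of $M$, with $r=\pm\pi/2$ on $E_\pm$. Put $u=u_n+r/M$. On $E_\pm\setminus Z_n$,
$$
\pm\sin(Mu)=\cos(Mu_n)>1-\delta/2,
$$
which is (10). Taking first $n$ and then $M$ large makes $\|u-u_0\|_w$ arbitrarily small. ∎

#### 4.4 Step 4: Proof of Theorem 1

Consider the countably many pairs of disjoint sets that are finite unions of closed balls with rational centers and radii. Every pair of disjoint compact sets is contained in such a pair. Let $\mathcal U$ be the intersection of the open dense sets of Lemma 3, over these pairs and all rational $\delta\in(0,1)$. By Baire's theorem, $\mathcal U$ is a dense $G_\delta$ set. Lemma 1 applies to each of its elements. ∎

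### 5. The total amplitude

If the first block may depend on the target, the dimension disappears from the cost. The same holds when infinite width is exchanged for infinite depth.

**Theorem 2.** *Let $X\subset\mathbb R^d$ be compact, and let $f\in C(X)$.*

*(a) For every $L\ge2$, we have $\|f\|_{(L)}=\|f\|_\infty$.*

*(b) For every $\varepsilon>0$, there is an infinite sequence of blocks of width one, with total amplitude at most $\|f\|_\infty+\varepsilon$, whose outputs converge to $f$ uniformly on $X$.*

*Proof.* The case $f=0$ is trivial. Multiplying all states in (1) by a positive constant gives another network, whose total amplitude is multiplied by that constant. We may thus assume that $f\in C(\mathbb T^d)$ and $\|f\|_\infty=1$.

Given $\eta>0$, choose a trigonometric polynomial $P$ and then a positive integer $N$ with
$$
\|P-\arcsin f\|_\infty<\eta,\qquad \|P\|_A/N<\eta.
$$

(a) Choose $u\in\mathcal U$ with $\|u-P/N\|_A<\eta/N$. Then $\|u\|_A<2\eta$ and $\|f-u-\sin(Nu)\|_\infty<4\eta$. Theorem 1, applied to this remainder, gives
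$$
f=u+g+\bigl(\sin(N\,\cdot)+\phi\bigr)\circ u,\qquad \|g\|_A+\|\phi\|_A\le C_d\,\eta.
$$
This two-block network has total amplitude at most $1+(2+C_d)\eta$. Let $\eta\to0$, append zero blocks if $L>2$, and use (2).

(b) Put $\kappa=\kappa(1/2)$ and $\lambda=1/(4\kappa+4)$. Suppose that finitely many blocks of width one have produced $z\in C^\infty(\mathbb T^d)$ with $\|f-z\|_\infty\le s$, where $s>0$.

Apply Lemma 3 to $E_\pm=\{\pm(f-z)\ge s/2\}$. It gives $u$ and $h=g+\sin(Mu)$ with
$$
\|u-z\|_A<\lambda s/4,\qquad \|g\|_A\le\kappa,\qquad \pm h>1/2\ \text{ on }E_\pm.
$$
By truncating Fourier series, we may assume that $u-z$ and $g$ are trigonometric polynomials.

Append blocks that add the terms of $u-z$ one at a time. Then append one feedback neuron that adds $\lambda s\sin(Mu)$, followed by blocks that add the terms of $\lambda sg$. The new output is $z^+=u+\lambda sh$, and the added amplitude is at most $s/2$.

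Since $|\lambda sh|\le s/4$, the quantity $|f-z-\lambda sh|$ is at most $(1-\lambda/2)s$ on $E_+\cup E_-$ and at most $3s/4$ elsewhere. Thus
$$
\|f-z^+\|_\infty\le(1-\lambda/4)s.
$$
Start from $z=P/N+\sin P$, which has total amplitude at most $1+\eta$ and error at most $2\eta$, and iterate. The total amplitude is at most $1+\eta+4\eta/\lambda$, which is below $1+\varepsilon$ for small $\eta$. Because the amplitudes are summable, the whole sequence of outputs converges uniformly, and its limit is $f$. ∎

**Remark 1.** Take a two-block network from (a) with total amplitude at most $\|f\|_\infty+\varepsilon$. Keep its first block. In each branch of the second, sample $W$ independent frequencies with probabilities proportional to the moduli of the amplitudes. The Monte Carlo estimator is unbiased, with variance at most $(\|f\|_\infty+\varepsilon)^2/W$ at every point. This bound contains no Fourier norm of $f$. It is not a rate for finite networks, since the first block remains infinitely wide.

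### 6. Helson hypersurfaces

By (3), every continuous function on the graph of $u\in\mathcal U$ extends to $g(x)+\phi(t)$, so the graph is a Helson set. A variant of Step 3 makes it Lipschitz.

**Theorem 3.** *For every $d\ge1$, there is a continuous function $u$ on $[0,1]^d$, nondecreasing in each variable, such that (3)–(4) can be solved for all $f\in C([0,1]^d)$ and $\theta\in(0,1]$. Its graph is a Lipschitz hypersurface with boundary in $\mathbb R^{d+1}$, and a Helson set with constant $O(d\log 2d)$.*

*Proof.* Let $Y=[0,1]^d$, and let $\mathcal M\subset C(Y)$ be the closed set of functions that are nondecreasing in each variable. We show that the functions that $\delta$-separate a given pair $E_\pm\subset Y$ are dense in $\mathcal M$. Step 4 and Lemma 1 then give the first assertion.

Let $u_0\in\mathcal M$. Extend it to $\mathbb R^d$ by clipping each coordinate to $[0,1]$, mollify, and add a small positive multiple of $\sum_ix_i$. We may thus assume that $\alpha\le\partial_iu_0\le1/\alpha$ on $\mathbb R^d$ for all $i$, with some $\alpha>0$. Take the data of Lemma 2 and the function $r$ from Step 3.

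Let $P_n$ be the finite set of points $p\in[-1,2]^d$ such that, for some $k$,
$$
|p-c_k|<3\varrho/4,\qquad np_i\equiv a_k\pmod{2\pi}\quad(i=1,\dots,d).
$$
For $p\in P_n$, choose $h_p$ with $|h_p-u_0(p)|\le2\pi/n$ and $nh_p\equiv r(p)\pmod{2\pi}$. For large $n$, define
$$
u(x)=\max_{p\in P_n}\Bigl(h_p-n\sum_{i=1}^d\max(p_i-x_i,0)\Bigr).
$$
This function belongs to $\mathcal M$. All estimates below are uniform in $x\in Y$.

By the covering property, there is $p\in P_n$ with $x_i-2\pi/n\le p_i\le x_i$ for all $i$. Hence $u(x)\ge u_0(x)-O(1/n)$. Now let $p$ attain the maximum, and put $s_\pm=\sum_i\max(\pm(p_i-x_i),0)$. Then
$$
u(x)\le u_0(x)+2\pi/n-(n-1/\alpha)s_+-\alpha s_-.
$$
The two inequalities give
$$
\|u-u_0\|_\infty=O(1/n),\qquad s_+=O(1/n^2),\qquad s_-=O(1/n).
$$

If $s_+>0$, then $0<p_i-x_i\le s_+$ for some $i$. For large $n$, the index $k$ associated with $p$ then satisfies $|nx_i-a_k|<\tau$ and $|x-c_k|<\varrho$, so $x\in Z_n$. Outside $Z_n$ we therefore have $u(x)=h_p$, and
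$$
\sin(nu(x))=\sin r(p)=\sin r(x)+O(1/n).
$$
This gives (10) with $M=n$ and proves density.

The Helson bound follows by applying (3)–(4) to real and imaginary parts and multiplying the extension by the cutoff of Section 1.

Finally, extend the resulting $u\in\mathcal M$ to $\mathbb R^d$ by clipping. Every line parallel to $v=(1,\dots,1,-1)$ meets its graph. By monotonicity, no two points of the graph differ by a vector in the open cone
$$
\{(\xi,t):\xi_1,\dots,\xi_d>0,\ t<0\},
$$
which contains $v$. So the graph is also the graph of a Lipschitz function over $v^\perp$. ∎

## Chapter 3: Limits of the representation

This chapter shows that the first block must be rough, that the input must be used again after the first block, and that the constant in (4) must grow with the dimension. The statements allow arbitrary real frequencies.

### 7. Three obstructions

**Theorem 4.** *Let $X=[0,1]^d$.*

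*(a) There is $f\in C(X)$ with no representation $f=g+\phi\circ u$ in which $g\in\mathcal B(\mathbb R^d)$, $\phi\in\mathcal B(\mathbb R)$ and $u\in C^1(X)$, even if $u$ may depend on $f$.*

*(b) There is $f\in C(X)$ that no network (1) with $g_2=\dots=g_L=0$ realizes, whatever its finite depth $L$.*

*(c) Let $d\ge2$ and $u\in C(X)$. There is $f\in C(X)$ with $\|f\|_\infty=1$ such that every representation $f=g+\phi\circ u$, with $g\in\mathcal B(\mathbb R^d)$ and an arbitrary function $\phi$, has $\|g\|_A\ge\sqrt d/2$.*

Functions with a finite first Fourier moment, the class of Barron [4], are $C^1$. By (a), the hypothesis $w(k)=o(|k|)$ therefore cannot be relaxed to $w(k)=O(|k|)$. Part (c) applies to $u=z_{L-1}$, so further blocks chosen in advance cannot remove the dependence on $d$.

The first two parts use the following classical estimate.

**Lemma 4.** *For $F\in\mathcal B(\mathbb R)$, $t_0\in\mathbb R$ and $0<\tau<T$,*
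$$
\Bigl|\int_\tau^T\bigl(F(t_0+t)-F(t_0-t)\bigr)\frac{dt}t\Bigr|\le4\|F\|_A.
$$

*Proof.* For $F(t)=e^{i\omega t}$, the left side equals $2\bigl|\int_\tau^T\sin(\omega t)\,dt/t\bigr|\le4$. Integrate against the measure representing $F$. ∎

#### 7.1 Proof of part (a)

Consider targets that depend only on $x_1$ and restrict to a line. It then suffices to treat $d=1$.

Let $n\in\mathbb N$, and let $I\subset[0,1]$ be a nondegenerate closed interval with rational endpoints. Let $\mathcal F_{n,I}$ consist of those $f\in C[0,1]$ that equal $g+\phi\circ u$ on $I$, with
$$
\|g\|_A\le n,\qquad \|\phi\|_A\le n,\qquad u\in C^1(I),\qquad 1/n\le u'\le n.
$$
Every representable $f$ lies in one of these countably many sets. Indeed, if $u'$ is nonzero somewhere, we restrict to a small interval and, if necessary, change the sign of $u$ and reflect $\phi$. If $u$ is constant, we replace $u$ by $x$ and $\phi$ by a constant. By Baire's theorem, it remains to show that $\mathcal F_{n,I}$ is nowhere dense.

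Fix $f_0\in C[0,1]$ and $\eta>0$. Translate the midpoint of $I$ to the origin and put $c=f_0(0)$. Choose $T>0$ such that $[-T,T]\subset I$ and $|f_0-c|\le\eta$ on this interval. For $0<\tau<T$, let
$$
f_\tau(x)=f_0(x)+3\eta\max\bigl(-1,\min(1,x/\tau)\bigr).
$$
Suppose that $f\in\mathcal F_{n,I}$ and $\|f-f_\tau\|_\infty\le\eta$. Then $f\ge c+\eta$ on $[\tau,T]$ and $f\le c-\eta$ on $[-T,-\tau]$. Translating $\phi$, we may assume that $u(0)=0$.

Fix $p>0$ with $e^{2p\eta}>n^4$, and put
$$
G=e^{p(c-g)},\qquad \Phi=e^{p\phi},\qquad J_\pm(F)=\int_\tau^TF(\pm t)\frac{dt}t.
$$
Below, $O(1)$ denotes a quantity bounded in terms of $n,p,c,\eta$ only. Since $\mathcal B(\mathbb R)$ is a Banach algebra, $\|G\|_A$ and $\|\Phi\|_A$ are $O(1)$. Lemma 4 gives
$$
J_+(G)=J_-(G)+O(1),\qquad J_+(\Phi)=J_-(\Phi)+O(1).
$$
Under the substitution $s=|u(\pm t)|$, the measures $ds/s$ and $dt/t$ agree within a factor $n^2$, and the endpoints change by at most a factor $n$. As $\Phi$ is positive and bounded,
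$$
J_+(\Phi\circ u)\le n^2J_+(\Phi)+O(1),\qquad J_-(\Phi)\le n^2J_-(\Phi\circ u)+O(1).
$$
Combining these estimates with $\Phi\circ u=e^{p(f-c)}G$ yields
$$
e^{p\eta}J_+(G)\le J_+(\Phi\circ u)\le n^4J_-(\Phi\circ u)+O(1)\le n^4e^{-p\eta}J_+(G)+O(1).
$$
By the choice of $p$, we get $J_+(G)=O(1)$. But $J_+(G)\ge e^{p(c-n)}\ln(T/\tau)$, a contradiction for small $\tau$.

For such $\tau$, the ball of radius $\eta$ about $f_\tau$ misses $\mathcal F_{n,I}$. This ball lies within distance $4\eta$ of $f_0$, so $\mathcal F_{n,I}$ is nowhere dense. ∎

#### 7.2 Proof of part (b)

Again it suffices to take $d=1$. We iterate Katznelson's observation that monotone functions in the Wiener algebra have a logarithmic modulus of continuity [16, Chapter II].

Suppose that a strictly increasing $f$ equals $\psi_L\circ\dots\circ\psi_1$, where $\psi_1=g_1$ and $\psi_\ell(t)=t+\phi_\ell(t)$ for $\ell\ge2$. Every $z_\ell$ is then injective, hence strictly monotone. So each $\psi_\ell$ is monotone on an interval $[t_\ell-T,t_\ell+T]$, where $t_1=1/2$ and $t_\ell=z_{\ell-1}(1/2)$. Lemma 4 and monotonicity give
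$$
|\psi_\ell(t_\ell+\tau)-\psi_\ell(t_\ell-\tau)|\,\ln(T/\tau)\le C,\qquad 0<\tau<T.
$$
Write $\ln_L$ for the $L$-fold iterated logarithm. Composing these bounds gives
$$
f(1/2+t)-f(1/2)=O\bigl(1/\ln_L(1/t)\bigr)\qquad\text{as }t\downarrow0.
$$
Now choose $s_j\downarrow0$ with $\ln_j(1/s_j)\ge j^2$. A strictly increasing continuous function with $f(1/2+s_j)-f(1/2)=1/j$ violates this estimate for every $L$. ∎

#### 7.3 Proof of part (c)

Let $N$ be the largest power of two not exceeding $d-1$, so that $N\ge d/2$. Let $x_0$ be the center of $X$. On the Euclidean sphere of radius $1/(2d)$ in $\mathbb R^d$, the map
$$
h\mapsto\bigl(u(x_0+jh)-u(x_0-jh)\bigr)_{j=1}^N
$$
is continuous and odd. By the Borsuk–Ulam theorem, it has a zero $h$.

The Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_N\in\{-1,1\}$ satisfy $|\sum_j\epsilon_je^{ijt}|\le\sqrt{2N}$ for all real $t$ [17]. Choose $f\in C(X)$ with $\|f\|_\infty=1$ and $f(x_0\pm jh)=\pm\epsilon_j$. If $f=g+\phi\circ u$, the contributions of $\phi\circ u$ cancel in pairs, and
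$$
2N=\sum_{j=1}^N\epsilon_j\bigl(g(x_0+jh)-g(x_0-jh)\bigr)\le2\sqrt{2N}\,\|g\|_A.
$$
Hence $\|g\|_A\ge\sqrt{N/2}\ge\sqrt d/2$. ∎

## Chapter 4: Further questions and concluding remarks

The hierarchy of infinitely wide residual Fourier networks has only two levels. One block gives the absolutely convergent Fourier integrals, and two blocks give $C(X)$ with the supremum norm. From depth two onward, a bound on the amplitudes alone therefore implies no regularity beyond continuity. Any further regularity must come from restrictions on the frequencies or on the number of neurons.

Three questions remain. The best constant for a universal first block lies between $\sqrt d/2$ and $O(d\log d)$, and we have not determined its order. Theorem 4(a) excludes a $C^1$ first block, but not a Lipschitz one adapted to the target. Finally, the category argument gives no decay rate for the amplitudes of $g$ and $\phi$, and it would be useful to know the best decay for Hölder targets. For background on the Wiener algebra and its interpolation sets, we recommend [3, 16].

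## References

[1] O. Davis and M. Motamed. Approximation power of deep neural networks: an explanatory mathematical survey. arXiv:2207.09511.

[2] A. Kammonen, J. Kiessling, P. Plecháč, M. Sandberg, A. Szepessy, and R. Tempone. Smaller generalization error derived for a deep residual neural network compared with shallow networks. *IMA J. Numer. Anal.* 43, 2023. arXiv:2010.01887.

[3] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[4] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39:930–945, 1993.

[5] O. Davis, M. Motamed, and O. Runborg. Fourier residual networks achieve spectral accuracy for discontinuous functions. arXiv:2605.03549, 2026.

[6] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114:953–956, 1957.

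[7] T. Hedberg. The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in Approximation Theory*, Lecture Notes in Math. 187. Springer, 1971.

[8] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13:229–234, 1975.

[9] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50:13–53, 1985.

[10] A. M. Olevskii. Change of variable and absolute convergence of Fourier series. *Dokl. Akad. Nauk SSSR* 256:284–287, 1981.

[11] J.-P. Kahane. Sur les réarrangements de fonctions de la classe A. *Studia Math.* 31:287–293, 1968.

[12] O. C. McGehee and G. S. Woodward. Continuous manifolds in $\mathbb R^n$ that are sets of interpolation for the Fourier algebra. *Ark. Mat.* 20:169–199, 1982.

[13] D. Müller. A continuous Helson surface in $\mathbb R^3$. *Ann. Inst. Fourier* 34(4):135–150, 1984.

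[14] S. W. Drury. Sur les ensembles de Sidon. *C. R. Acad. Sci. Paris Sér. A* 271:162–163, 1970.

[15] J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.* 72:131–149, 1982.

[16] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[17] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10:855–859, 1959.
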